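# Recurrent Correlation Associative Memories with Mismatched Cells

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recurrent correlation associative memory (RCAM) with a nondecreasing weighting function settles to a fixed point whatever patterns it stores. The proof requires all cells in a row of the array to apply the same function, whereas in the chip of Chiueh and Goodman each cell has its own transistors. This paper asks how much the cells may differ. Each cell is given a fixed gain in $[1,\gamma]$, and the *tolerance* is the supremum of the $\gamma$ for which convergence holds for all gains, patterns and initial states. For $N\ge3$ bits, the synchronous tolerance is exactly $1+1/\lfloor (N-1)/2\rfloor$ for every strictly increasing weighting function. The asynchronous tolerance of the exponential memory (ECAM) with base $a>1$ is found in closed form for every $N\ge3$. It exceeds $a^2$ and tends to $a^2$. For any $\gamma>a^2$, a sufficiently large ECAM can have no fixed point at all. For any fixed nondecreasing, nonconstant weighting function, we determine the limit of the asynchronous tolerance along each parity of $N$. The limit exceeds 1 only if the range of the function grows exponentially. We also find a sharp synchronous threshold for ECAMs with independent lognormal gains and between $\omega(N^3)$ and $e^{o(N)}$ rows.

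## I. INTRODUCTION

Ever since Hopfield's model [2], the convergence of associative memories has been deduced from a symmetry of their connections. Chiueh and Goodman [1] showed that an RCAM converges in both synchronous and asynchronous update modes if its weighting function is continuous and nondecreasing. They noted that this protects a circuit against departures from its ideal characteristic. Valle and Lobo [3] extended the theorem to hypercomplex states. The related dense associative memories [4], [5] also rest on an energy function.

These arguments use one weight matrix in both layers of the network. They allow a distortion shared by all cells of a row, but not differences between those cells. In the chip of [1], exponentiation is performed separately in every cell. A threshold-voltage offset in a subthreshold transistor multiplies its current by a constant, so every cell has its own gain. A recent analog design [6] enforces symmetry by using one physical element in both directions. How much symmetry does convergence actually need?

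The closest earlier result known to us is the criterion of Xu and Kwong [7]: a network with pairwise weights $w_{ij}$ converges asynchronously if $w_{ii}\ge\frac12\sum_j|w_{ij}-w_{ji}|$ for all $i$. It applies to the RCAM with linear weighting, where it guarantees a tolerance of $(N+1)/(N-1)$. Other work gives Liapunov functions for certain nonsymmetric continuous-time memories [8], or builds asymmetric networks that cycle by design [9]. Robustness to corruption of the state, for separated patterns, is studied in [10]. We know of no earlier determination of the gain mismatch that an RCAM tolerates.

Section II sets up the model. Section III shows that all strictly increasing weighting functions have the same synchronous tolerance, about $1+2/N$. Section IV gives the exact asynchronous tolerance of the ECAM, which stays above $a^2$ however large the memory is. It also gives the exact value for linear weighting, which for odd $N$ is the square of the bound from [7]. Section V treats other weighting functions. Section VI discusses hardware and random gains.

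## II. A MODEL FOR RCAMs WITH MISMATCHED CELLS

Let $N\ge3$, and let $u^{(1)},\dots,u^{(M)}\in\{\pm1\}^N$ be the memory patterns, with repetitions allowed. Cell $(k,i)$ has a fixed gain $g_{ki}>0$. When neuron $i$ is updated in state $x$, it takes the value

$$x_i'=\operatorname{sgn}h_i(x),\qquad h_i(x)=\sum_{k=1}^M g_{ki}\,f(\langle u^{(k)},x\rangle)\,u_i^{(k)}.\tag{1}$$

We call $h_i$ the *field*. As in [1], $\operatorname{sgn}0=+1$. The weighting function $f$ matters only on $\{-N,-N+2,\dots,N\}$. A *row* is a pattern together with its $N$ gains. The memory has *mismatch at most* $\gamma$ if all gains lie in $[1,\gamma]$. The correlations are assumed exact.

### A. Stability and Tolerance

In the synchronous mode, all neurons are updated together. In the asynchronous mode, they are updated one at a time in an arbitrary order. A memory is *stable* in a mode if every trajectory in that mode changes state only finitely often. If every neuron keeps being updated, the last state is a fixed point.

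The synchronous tolerance $\gamma_S(f,N)$ is the supremum of the $\gamma$ such that every $N$-bit memory with weighting function $f$ and mismatch at most $\gamma$ is synchronously stable, for every $M$. The asynchronous tolerance $\gamma_A(f,N)$ is defined likewise.

### B. Weighting Functions

Four memories are listed in [1]:

- the correlation-matrix memory, $f(t)=t$;
- the high-order memory, $f(t)=(N+t)^\nu$;
- the potential-function memory, $f(t)=(N-t)^{-\nu}$;
- the ECAM, $f(t)=a^t$.

Here $\nu\ge1$ and $a>1$. For the potential function, we assign $f(N)$ any finite value above $f(N-2)$.

## III. THE CONVERGENCE PROPERTY IN THE SYNCHRONOUS MODE

We first reduce stability to a condition on single rows.

**Lemma 1:** Suppose that every row $(u,g)$ has a function $H$ on $\{\pm1\}^N$ such that

$$H(x')-H(x)\ \ge\ f(\langle u,x\rangle)\sum_i g_iu_i(x_i'-x_i)\tag{2}$$

for all $x,x'$. Then the memory is stable whichever subsets of neurons are updated. If (2) holds for all $x,x'$ that differ in one bit, the memory is asynchronously stable.

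*Proof:* Let $E$ be minus the sum of these functions over the rows. An update from $x$ to $x'$ satisfies
$$E(x)-E(x')\ge\sum_i h_i(x)(x_i'-x_i).$$
Every term on the right is nonnegative, and a change from $+1$ to $-1$ gives a positive term. A trajectory with infinitely many changes would contain a nonconstant closed loop. Such a loop includes a change from $+1$ to $-1$, so $E$ would strictly decrease around it. ∎

Multiplying all gains in a row by a positive constant merely rescales $H$. Doing so in a column does not change the dynamics. All the stability guarantees below therefore allow arbitrary positive row and column factors as well.

**Theorem 2:** Let $r=\lfloor(N-1)/2\rfloor$. If $f$ is nondecreasing and the mismatch is at most $1+1/r$, the memory is stable whichever subsets of neurons are updated. If $f$ is strictly increasing, then
$$\gamma_S(f,N)=1+1/r.$$

*Proof:* Fix a row with gains in $[1,1+1/r]$, and write $g(A)=\sum_{i\in A}g_i$. Then

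$$g(B)\ge g(A)\quad\text{whenever } |B|>|A|.\tag{3}$$

Indeed, if $j=|A\setminus B|$, then $|B\setminus A|\ge j+1$ and $2j+1\le N$. Hence $j\le r$ and $g(B)-g(A)\ge j+1-(1+1/r)j\ge0$.

Put $y(x)=\langle u,x\rangle$ and $z(x)=\sum_ig_iu_ix_i$. Apply (3) to the sets on which $x$ and $x'$ agree with $u$. This shows that $z(x')<z(x)$ implies $y(x')\le y(x)$. For $\zeta\ge\min z$, define
$$\phi(\zeta)=\max\{f(y(x)):z(x)\le\zeta\},\qquad H(x)=\int_{\min z}^{z(x)}\phi(\zeta)\,d\zeta .$$
We have $\phi(\zeta)\ge f(y(x))$ for $\zeta\ge z(x)$, and $\phi(\zeta)\le f(y(x))$ for $\zeta<z(x)$. Therefore $H(x')-H(x)\ge f(y(x))(z(x')-z(x))$, which is (2). This last step is the convexity argument of [1], applied to $z$ in place of $y$.

Conversely, let $\gamma>1+1/r$ and $n=2r+1$. Store the $n$ cyclic shifts of the word made of $r+1$ plus signs followed by $r$ minus signs. Give gain 1 to the plus signs and gain $\gamma$ to the minus signs. Also store the negatives of these patterns, with the same gains in the same positions.

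If $N=n$ and all bits equal $s=\pm1$, every field equals
$$(r+1-\gamma r)\,[f(s)-f(-s)].$$
This has sign $-s$, so all bits flip at every step. If $N=n+1$, append a bit $+1$ with gain 1 to every pattern. The bracket becomes $f(x_N+s)-f(x_N-s)$, and the first $n$ bits again flip at every step. ∎

## IV. THE ASYNCHRONOUS TOLERANCE OF THE ECAM

Suppose $x'$ is obtained from $x$ by changing bit $i$ from $-u_i$ to $u_i$, and let $y=\langle u,x\rangle$. Condition (2) for this change and its reverse reads

$$2g_if(y)\ \le\ H(x')-H(x)\ \le\ 2g_if(y+2).\tag{4}$$

A rapidly growing $f$ leaves room between these bounds for unequal gains. To show when that room runs out, we use a lemma that turns one unfavorable row into an oscillating memory. The oscillation follows the states of a twisted-ring (Johnson) counter.

**Lemma 3:** Let $\gamma>1$, $1\le n\le N$ and $L=N-n$. Let $c$ be an integer with the parity of $L$, such that either $L=c=0$ or $(\gamma-1)L>(\gamma+1)|c|$. Given $u\in\{\pm1\}^n$ and $g\in[1,\gamma]^n$, put
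$$y_0=-\sum_iu_i,\qquad y_i=y_{i-1}+2u_i,\qquad \Delta(y)=f(c+y)-f(c-y),$$
and

$$W=\sum_{i=1}^n g_iu_i\,\Delta(y_{i-1}).\tag{5}$$

If $W>0$, some $N$-bit memory with $2n\max(L,1)$ patterns and mismatch at most $\gamma$ has a trajectory that never settles under the cyclic update order $1,2,\dots,N$.

*Proof:* See Appendix I.

**Theorem 4:** For the ECAM with base $a>1$ and every $N\ge3$,

$$\gamma_A=\begin{cases}\dfrac{a^{N+2}-1}{a^N-a^2},&N\text{ even},\\[2ex]\left(\dfrac{a^{N+1}-1}{a^N-a}\right)^{2},&N\text{ odd}.\end{cases}\tag{6}$$

For $f(t)=t$,

$$\gamma_A=\frac{N+2}{N-2}\quad(N\text{ even}),\qquad \gamma_A=\left(\frac{N+1}{N-1}\right)^2\quad(N\text{ odd}).\tag{7}$$

In both cases stability holds at $\gamma=\gamma_A$. For every larger $\gamma$, a memory with $2N$ distinct patterns can oscillate.

*Proof:* We outline the argument here and give it in full in Appendix II. By convexity, it is enough to treat rows whose gains are all 1 or $\gamma$. We build $H$ from two partial correlations, one over the weak cells and one over the strong cells. Condition (4) then says that two intervals intersect. They fail to intersect exactly when Lemma 3 produces an oscillation. ∎

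Both expressions in (6) exceed $a^2$, and both equal $a^2+O(a^{-N})$ for fixed $a$. Thus an ECAM with $a=2$ converges asynchronously even if its gains differ by a factor of four, whatever the number and choice of patterns.

This margin depends on the dynamic range $D=a^N$. If $D>1$ is held fixed, as in [1], then for even $N$
$$\gamma_A=1+\frac{(a^2-1)(D+1)}{D-a^2}=1+\frac{2\ln D}{N}\cdot\frac{D+1}{D-1}+O(N^{-2}).$$

One might hope to pass $a^2$ by choosing the update order well. The next theorem shows that no update order can guarantee this for large $N$.

**Theorem 5:** Let $a>1$. Every ECAM with mismatch at most $a^2$ has a fixed point. For every $\gamma>a^2$ and all $N\ge N_0(a,\gamma)$, some $N$-bit ECAM with distinct patterns and mismatch at most $\gamma$ has no fixed point.

*Proof:* The first assertion follows from Theorem 4. For the second, we store a whole subcube and use the gains to make one group of neurons detect the state of another group. The second group is in turn driven away from whatever is detected. The details are in Appendix III. ∎

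## V. OTHER RECURRENT CORRELATION ASSOCIATIVE MEMORIES

For a general weighting function, the limiting tolerance is determined by how much the rise of $f$ over an interval grows when the interval is widened at both ends.

**Theorem 6:** Let $f$ be nondecreasing and nonconstant on the even integers, and independent of $N$. Put

$$\tau(f)=\inf\left\{\frac{f(t+2)-f(s-2)}{f(t)-f(s)}:\ s,t\text{ even},\ f(s)<f(t)\right\}.\tag{8}$$

Then $\gamma_A(f,N)\ge\tau(f)$ for every even $N$, and $\gamma_A(f,N)\to\tau(f)$ as $N\to\infty$ through even values. The same holds with "odd" in place of "even" throughout.

*Proof:* See Appendix IV.

Iterating (8) gives
$$f(t+2j)-f(s-2j)\ge\tau(f)^j\,[f(t)-f(s)].$$
Hence the limiting tolerance exceeds 1 only if $f(N)-f(-N)$ grows at least exponentially in $N$. Exponential weighting was introduced for its storage capacity. Exponential growth is also necessary if a fixed nonconstant $f$ is to withstand a fixed mismatch at every size.

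The two remaining weighting functions of Section II depend on $N$ and need a separate argument.

**Corollary 7:** For fixed $\nu$, the high-order and potential-function memories have $\gamma_A=1+\Theta(1/N)$.

*Proof:* The lower bound is in Theorem 2. For the upper bound, let $N$ be large, and let $n$ be the largest integer at most $N/2$ with the parity of $N$. On $[-n,n]$ we have $\delta\le f'\le K\delta$ for some $\delta>0$, where $K=3^{\nu+1}$.

In Lemma 3, take $c=0$ and $u=(1,\dots,1)$. Let $g_i=\gamma$ when $y_{i-1}>0$, and $g_i=1$ otherwise. Since $\Delta$ is odd,
$$W=(\gamma-1)\sum_{\substack{0<y<n\\ y\equiv n\ (2)}}\Delta(y)-\Delta(n)\ \ge\ 2\delta\left[(\gamma-1)\frac{n(n-2)}4-Kn\right].$$
This is positive when $\gamma>1+4K/(n-2)$. ∎

## VI. CONSEQUENCES FOR VLSI IMPLEMENTATION

### A. A Small Example

For $N=3$ and $a=2$, (6) gives $\gamma_A=25/4$. Take $\gamma=7$ and the following six rows, written as $(g_iu_i)$:
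$$\pm(1,1,7),\qquad\pm(-7,1,1),\qquad\pm(-1,-7,1).$$
At $x=(-1,-1,-1)$ the first field is $9/8$, so the first neuron flips. Under the order $1,2,3,1,\dots$, every later update also flips its neuron.

### B. The Dimensions of the Prototype

The chip of [1] has $N=24$ and $M=32$, and the simulations there use $a=2$. For $N=24$ and $a=2$,
$$\gamma_S=12/11,\qquad \gamma_A=4+15/(2^{24}-4).$$
At an assumed subthreshold swing of 90 mV per decade, these ratios correspond to threshold-voltage spreads of about 3.4 mV and 54 mV.

Allowing at most 32 patterns changes the comparison little. Appending bits that equal $+1$ in every ECAM pattern multiplies the other fields by a positive factor. We may therefore pad the 15-bit example of Theorem 2 and the 16-bit example of Theorem 4 to 24 bits. The synchronous tolerance then lies in $[12/11,\,8/7]$, and the asynchronous tolerance lies in $[4,\,4.0003]$. These figures concern the discrete model (1), not the analog transients of the unclocked chip.

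### C. Random Mismatch

Synchronous instability does not require adversarial gains. Suppose the gains are drawn once, at fabrication, and the chip can afterward be programmed with any patterns.

**Theorem 8:** Consider an ECAM with fixed $a>1$ and gains $g_{ki}=e^{\sigma\xi_{ki}}$, where the $\xi_{ki}$ are independent standard normal variables. Let $N\to\infty$ with $M$ even, $M/N^3\to\infty$ and $(\ln M)/N\to0$. For fixed $\theta>0$, the following hold with probability tending to 1.

1. If $\sigma=\theta/N$ and $\theta<\sqrt{\pi/2}$, every choice of patterns is synchronously stable.
2. If $\sigma=\theta/N$ and $\theta>\sqrt{\pi/2}$, some choice of patterns is not synchronously stable.
3. If $0\le\sigma\le\ln a/\sqrt{2\ln(MN)}$, every choice of patterns is asynchronously stable.

*Proof:* See Appendix V.

## VII. CONCLUSION

Ideal RCAMs converge in both update modes, but mismatch separates the modes sharply. In the synchronous mode, every strictly increasing weighting function tolerates a relative gain spread of about $2/N$ and no more. In the asynchronous mode, the ECAM tolerates a gain ratio of $a^2$ at every size. No larger constant guarantees even the existence of a fixed point at every size.

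These are worst-case statements over the stored patterns. They do not say that a typical recall fails above the tolerance. We have not treated mismatch in the correlation layer. The exact finite-$N$ asynchronous tolerance for general weighting functions also remains open.

## APPENDIX I

**Lemma 3 (restated):** Under the stated conditions on $L$ and $c$, if $W>0$ in (5), then some memory with $2n\max(L,1)$ patterns oscillates under the cyclic update order.

*Proof:* Define the signed permutation
$$R(x_1,\dots,x_n)=(-x_n,x_1,\dots,x_{n-1}).$$
It is orthogonal, and $R^n=-I$. Let $x^j=R^j(-1,\dots,-1)$. For $0\le j\le n$, exactly the first $j$ bits of $x^j$ are $+1$, so $\langle u,x^j\rangle=y_j$. Consecutive states $x^j$ and $x^{j+1}$ differ only in bit $1+(j\bmod n)$.

Put $v=(g_iu_i)_i$ and $F(y)=f(c+y)$. For $0\le k<2n$, form a row with pattern $R^ku$ and gains $|(R^kv)_i|$. With weighting function $F$, these rows produce the field vector
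$$h(x)=\sum_{k=0}^{2n-1}F(\langle R^ku,x\rangle)\,R^kv.$$
Substituting $l=j-k$ modulo $2n$ gives, for every $j$,
$$\langle h(x^j),x^{j+1}-x^j\rangle=\sum_{l=0}^{2n-1}F(\langle u,x^l\rangle)\langle v,x^{l+1}-x^l\rangle=2\sum_{i=1}^nv_i[F(y_{i-1})-F(-y_{i-1})]=2W.$$
Since $W>0$, the neuron due for update at $x^j$ flips, and the next state is $x^{j+1}$. This settles the case $L=c=0$.

Otherwise, choose an $L$-bit word with sum $c$. Extend each of the $2n$ rows by each of the $L$ cyclic shifts of this word. In the added positions, give gain $g_+$ to plus signs and gain $g_-$ to minus signs. Start the added neurons at $+1$.

While they stay at $+1$, the first $n$ fields equal $Lh(x^j)$. Each added neuron has field
$$\tfrac12S\,[g_+(L+c)-g_-(L-c)],\qquad S=\sum_{l=0}^{2n-1}F(\langle u,x^l\rangle),$$
which does not depend on $j$. Take $(g_+,g_-)=(\gamma,1)$ if $S\ge0$, and $(1,\gamma)$ if $S<0$. Because $(\gamma-1)L>(\gamma+1)|c|$, this field is nonnegative. The added neurons therefore never change. ∎

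## APPENDIX II

**Theorem 4 (restated):** The ECAM and the linear memory are always asynchronously stable up to and including the mismatch values (6) and (7). Above those values, $2N$ distinct patterns suffice for oscillation.

*Proof:* For $p,q\ge1$ with $p+q=N$, let $W_p$ be the sum (5) with $n=N$, $c=0$ and $u=(1,\dots,1)$, where the first $p$ gains are 1 and the other $q$ gains are $\gamma$. Here $y_{i-1}=-N+2(i-1)$. Write $b=a^2$. Summing the geometric and arithmetic progressions gives

$$a^N(b-1)W_p=\gamma(b^p-b)(b^q-1)-(b^p-1)(b^{q+1}-1)\qquad\text{for }f(t)=a^t,\tag{9}$$

$$W_p=2[\gamma q(p-1)-p(q+1)]\qquad\text{for }f(t)=t.\tag{10}$$

Let $p^*=\lceil N/2\rceil$. The term $\Delta(y_{i-1})$ is negative exactly when $i\le p^*$. Hence $W_p\le W_{p^*}$ for all $p$ and all $\gamma\ge1$. By (9) and (10), $W_{p^*}$ is strictly increasing in $\gamma$ and vanishes at the value (6) or (7), respectively.

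Above that value, Lemma 3 gives an oscillation. Its $2N$ patterns are the distinct states $x^j$ of Appendix I.

At or below that value, $W_p\le0$ for every $p$. We must construct, for every row, a function $H$ satisfying (4). For fixed $u$, (4) is linear in $(g,H)$. Every $g\in[1,\gamma]^N$ is a convex combination of points of $\{1,\gamma\}^N$, so it is enough to treat those points.

If all gains equal $g_1$, take $H=2g_1\sum_{t<y}f(t)$, where $t$ ranges over the possible correlations. Otherwise, let $P$ be the set of $p\ge1$ cells with gain 1, and let $Q$ be the set of $q\ge1$ cells with gain $\gamma$.

*Exponential weighting.* If $x$ agrees with $u$ in $j$ places of $P$ and $l$ places of $Q$, put $X=b^j$ and $Y=b^l$. Then $f(\langle u,x\rangle)=a^{-N}XY$. Define
$$H=\frac{2a^{-N}}{b-1}\,(\lambda XY+\alpha X+\beta Y).$$
A new agreement in $P$ multiplies $X$ by $b$, and one in $Q$ multiplies $Y$ by $b$. So (4) follows from
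$$Y\le\lambda Y+\alpha\le bY\qquad(1\le Y\le b^q),$$
$$\gamma X\le\lambda X+\beta\le\gamma bX\qquad(1\le X\le b^p).$$
These inequalities are affine, so only the endpoints matter. A suitable $\alpha$ exists exactly when $\lambda$ lies in
$$I_q=\left[\frac{b^q-b}{b^q-1},\ \frac{b^{q+1}-1}{b^q-1}\right].$$
Likewise, a suitable $\beta$ exists exactly when $\lambda\in\gamma I_p$. Since $\min I_q<1<\gamma\max I_p$, the two intervals meet exactly when $\gamma\min I_p\le\max I_q$. By (9), this is the condition $W_p\le0$.

*Linear weighting.* Put $X=\sum_{i\in P}u_ix_i$ and $Y=\sum_{i\in Q}u_ix_i$, and define
$$H=\lambda XY+\tfrac12(X^2+\gamma Y^2).$$
Condition (4) becomes $|(\lambda-1)Y|\le1$ and $|(\lambda-\gamma)X|\le\gamma$. It holds if $\lambda$ lies in both $[1-1/q,\,1+1/q]$ and $\gamma[1-1/p,\,1+1/p]$. By (10), these intervals meet exactly when $W_p\le0$.

Lemma 1 now gives stability in both cases. ∎

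## APPENDIX III

**Theorem 5 (second part, restated):** If $\gamma>a^2$ and $N$ is sufficiently large, some ECAM with distinct patterns and mismatch at most $\gamma$ has no fixed point.

*Proof:* The construction is a form of matching pennies, in the spirit of the large games without approximate pure equilibria in [11]. We use Hoeffding's inequality [12]: a sum of independent variables with ranges of lengths $\ell_j$ exceeds its mean by at least $t>0$ with probability at most $\exp(-2t^2/\sum_j\ell_j^2)$. The same bound holds below the mean.

Put $b=a^2$ and $\rho=(b-1)/(b+1)$. Choose $\varepsilon\in(0,1)$, and then positive integers $m$ and $J$, so that
$$(1-\varepsilon)(\gamma-b)>\varepsilon(b\gamma-1),\qquad e^{-\rho^2m/8}\le\varepsilon,\qquad e^{-2\rho^2J/2^m}\le\varepsilon.$$
Let $n=m+2^mJ$. It is enough to treat $N=n$, since appending bits equal to $+1$ in every pattern multiplies the first $n$ fields by a positive factor.

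Store all $2^n$ patterns. In state $x$, the normalized weights $a^{\langle u,x\rangle}$ are the law of a random pattern $U$ with independent bits. These bits satisfy $\Pr(U_i=x_i)=b/(b+1)$ and $\mathbb EU_i=\rho x_i$.

For each neuron $i$ we shall choose a *target* $\phi_i(u)\in\{\pm1\}$ that does not depend on $u_i$. Cell $i$ of pattern $u$ gets gain $\gamma$ if $u_i=\phi_i(u)$, and gain 1 otherwise. Let $\pi_i=\Pr(\phi_i(U)=-x_i)$. By independence, $x_ih_i(x)$ is a positive multiple of
$$\pi_i(b-\gamma)+(1-\pi_i)(b\gamma-1).$$
This is negative when $\pi_i\ge1-\varepsilon$. Consequently, at a fixed point and for $s=\pm1$,

$$\Pr(\phi_i(U)=s)\ge1-\varepsilon\quad\Longrightarrow\quad x_i=s.\tag{11}$$

Call the first $m$ neurons *sources*, and write $\bar u$ and $\bar x$ for the source parts of $u$ and $x$. Call the other neurons *detectors*, and index them by $(v,l)\in\{\pm1\}^m\times\{1,\dots,J\}$. The targets are as follows.

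- Detector $(v,l)$ has target $+1$ if $\langle v,\bar u\rangle\ge\rho m/2$, and $-1$ otherwise.
- Source $i$ has target $-\operatorname{sgn}T_i(u)$, where $T_i(u)=\frac1{2J}\sum_{v,l}v_i(u_{v,l}+\rho)$.

Suppose $x$ is a fixed point. Let $p_v$ be the fraction of the detectors $(v,1),\dots,(v,J)$ that are $+1$ in $x$. The variable $\langle v,\bar U\rangle$ has mean $\rho\langle v,\bar x\rangle$. A deviation of at least $\rho m/2$ in a given direction has probability at most $e^{-\rho^2m/8}\le\varepsilon$. By (11), $p_{\bar x}=1$, and $p_v=0$ whenever $\langle v,\bar x\rangle\le0$.

Since $\mathbb ET_i(U)=\rho\sum_vv_ip_v$, it follows that
$$\sum_{i=1}^mx_i\,\mathbb ET_i(U)=\rho\sum_vp_v\langle v,\bar x\rangle\ge\rho m.$$
Some source $i$ therefore has $x_i\,\mathbb ET_i(U)\ge\rho$. Now $T_i(U)$ is a sum of $2^mJ$ independent terms with ranges of length $1/J$, so
$$\Pr(x_iT_i(U)\le0)\le e^{-2\rho^2J/2^m}\le\varepsilon.$$
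The target of source $i$ is thus $-x_i$ with probability at least $1-\varepsilon$. This contradicts (11). ∎

## APPENDIX IV

**Theorem 6 (restated):** Along each parity class on which the fixed function $f$ is nondecreasing and nonconstant, $\gamma_A(f,N)\ge\tau(f)$ and $\gamma_A(f,N)\to\tau(f)$.

*Proof:* Throughout, $s$, $t$ and $N$ have the chosen parity. Note that $1\le\tau(f)<\infty$.

First let $\gamma=\tau(f)$. For all $s$ and $t$,

$$\gamma f(t)-f(t+2)\ \le\ \gamma f(s)-f(s-2).\tag{12}$$

For $s\le t$, this follows from (8) if $f(s)<f(t)$, and from monotonicity if $f(s)=f(t)$. For $s>t$, it follows from
$$\gamma[f(s)-f(t)]\ge f(s)-f(t)\ge f(s-2)-f(t+2).$$

Let $\kappa$ be the supremum over $t$ of the left side of (12). Then $\kappa$ is finite, and for every $t$
$$\gamma f(t)-f(t+2)\le\kappa\le\gamma f(t+2)-f(t).$$
Hence $\eta(t)=\max\{f(t),\gamma f(t)-\kappa\}$ satisfies
$$f(t)\le\eta(t)\le f(t+2),\qquad \gamma f(t)\le\eta(t)+\kappa\le\gamma f(t+2).$$
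Write the gains of a row as $g_i=1+\theta_i(\gamma-1)$ with $\theta_i\in[0,1]$, and put
$$H(x)=2\sum_{-N\le t<\langle u,x\rangle}\eta(t)+\kappa\sum_i\theta_iu_ix_i.$$
The increment of $H$ in (4) is $2[\eta(y)+\theta_i\kappa]$. It satisfies (4) by a convex combination of the two pairs of bounds on $\eta$. Lemma 1 gives $\gamma_A(f,N)\ge\tau(f)$.

Now let $\gamma>\tau(f)$. Choose $s<t$ with
$$\gamma[f(t)-f(s)]>f(t+2)-f(s-2).$$
Put $c=(t+s)/2$ and $d=(t-s)/2$. In the notation of Lemma 3, $\gamma\Delta(d)>\Delta(d+2)$.

Let $u$ consist of $d$ plus signs with gain 1, followed by $m$ pairs $(+1,-1)$ with gains $(\gamma,1)$. The sequence $y_i$ climbs from $-d$ to $d$ and then alternates between $d+2$ and $d$. Since $\Delta$ is odd,
$$W=-\Delta(d)+m[\gamma\Delta(d)-\Delta(d+2)].$$
Fix $m$ so that $W>0$, and let $n=d+2m$. Since $N\equiv t=c+d\pmod 2$, the number $L=N-n$ has the parity of $c$. For all large $N$ it also satisfies $(\gamma-1)L>(\gamma+1)|c|$. Lemma 3 then gives $\gamma_A(f,N)\le\gamma$. ∎

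## APPENDIX V

**Theorem 8 (restated):** In the stated range of $M$, an ECAM with lognormal gains loses synchronous stability for all pattern sets at $\sigma N=\sqrt{\pi/2}$. It keeps asynchronous stability for $\sigma\le\ln a/\sqrt{2\ln(MN)}$.

*Proof of 1:* Condition (3) holds in any row with $\sum_i|g_i-1|\le1$, because $g(B)-g(A)\ge1-\sum_i|g_i-1|$. The stability proof in Theorem 2 used only (3).

By Gaussian concentration [13, Theorem 5.6], a $K$-Lipschitz function of a standard normal vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2K^2)}$. Thus, for fixed $\varepsilon>0$,
$$\Pr\Big(\sum_i|\xi_{ki}|>N(\sqrt{2/\pi}+\varepsilon)\Big)\le e^{-\varepsilon^2N/2}.$$
Also $\Pr(|\xi_{ki}|>\sqrt N)\le2e^{-N/2}$. Since $\ln M=o(N)$, with probability tending to 1 none of these events occurs in any row. Then every row has
$$\sum_i|g_{ki}-1|\le e^{\theta/\sqrt N}\,\theta\,(\sqrt{2/\pi}+\varepsilon),$$
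which is below 1 for small $\varepsilon$ and large $N$.

*Proof of 2:* Let $r=\lfloor(N-1)/2\rfloor$ and $n=2r+1$. In each of the first $M/2$ rows, store $-1$ in the $r$ cells of largest gain among the first $n$, and $+1$ in the other $r+1$. Use the opposite signs in the remaining rows. If $N$ is even, store $+1$ throughout the last column.

For $i\le n$, let $C_i$ and $C_i'$ be the sums of $g_{ki}u_i^{(k)}$ over the first and second halves of the rows. By exchangeability of the columns,
$$-\mathbb EC_i=\mathbb EC_i'=\frac{M\delta}{2n},\qquad \delta=\mathbb E\max_w\sum_{i=1}^nw_ig_i,$$
where $g_i=e^{\sigma\xi_i}$ are the gains of one row and $w$ ranges over sign vectors with exactly $r$ plus signs.

One such $w$ is obtained from the signs of the $\xi_i$ by changing $Z=|\#\{i\le n:\xi_i>0\}-r|$ entries. Therefore
$$\delta\ge-1+\sigma\,\mathbb E\Big[\sum_i|\xi_i|-2Z\max_i|\xi_i|\Big]-\sum_i\mathbb E|e^{\sigma\xi_i}-1-\sigma\xi_i|.$$
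Here $\mathbb EZ^2=O(n)$, $\mathbb E\max_i\xi_i^2=O(\ln n)$, and the last sum is $O(n\sigma^2)$. By the Cauchy–Schwarz inequality,
$$\liminf\delta\ge\theta\sqrt{2/\pi}-1>0.$$

Fix $\varepsilon>0$ with $a^2(1-\varepsilon)>1+\varepsilon$. The rows are independent, so each $C_i$ and $C_i'$ has variance $O(M)$. By Chebyshev's inequality, all $2n$ sums lie within a factor $1\pm\varepsilon$ of their means, except with probability $O(N^3/M)=o(1)$.

On that event, suppose the first $n$ bits all equal $s=\pm1$. For $i\le n$, the field is a positive multiple of $a^sC_i+a^{-s}C_i'$, which has sign $-s$. These bits therefore flip at every step.

*Proof of 3:* The bound $\Pr(|\xi|>t)\le t^{-1}e^{-t^2/2}$ shows that, with probability tending to 1, all $|\xi_{ki}|\le\sqrt{2\ln(MN)}$. All gains then lie in $[1/a,a]$. After multiplying them by $a$, Theorem 4 applies. ∎
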